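# How Many Phasors Does Harmonic Stabilization Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal inverse of the sliding Fourier decomposition writes a signal as an infinite sum of modulated phasors plus one correction term. We ask how many of these phasors a stabilizing feedback must keep. The plant is a controllable single-input linear time-invariant system with state matrix $A$ of order $n$, and the window has length $T$. Each retained term, including the correction, has its own constant and unconstrained gain. If the harmonics can be chosen freely, the least number of phasors lies between $\frac1\pi\sqrt{2\theta}-n$ and $\sqrt{8\theta}+n+4$, where $\theta=T\max(\operatorname{tr}A,0)$. For antistable plants, we give a necessary and sufficient condition for a prescribed set of harmonics to be stabilizing. For truncation at order $N$, it yields the exact stabilizability threshold of first-order plants, which grows like $N^{3/2}$. It also yields the sharp asymptotics $N\sim C(T^2\log T)^{1/3}$, with explicit $C$, for generic antistable plants of order at least three. For these plants and long windows, keeping the lowest harmonics is therefore far from optimal.

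**Index Terms.** Sliding Fourier decomposition, dynamic phasors, harmonic control, truncation, fundamental limitations, time-delay systems.

## I. Introduction

Dynamic phasors are a standard description of converters and other systems in periodic operation [1], and selective harmonic compensators feed a few of them back in real time [2]. Blin, Riedinger, Daafouz, Grimaud and Feyel [3] determined which time-varying sequences are the phasors of a signal. Their coincidence condition is $\dot X_k=\dot X_0e^{-j\omega kt}$. For continuous and piecewise $C^1$ signals, they also obtained the causal formula

$$x(t)=\sum_{k\in\mathbb Z}X_k(t)e^{j\omega kt}+\frac T2\dot X_0(t).\tag{1}$$

Under the coincidence condition, $|\dot X_k|$ does not depend on $k$. A nonconstant harmonic control with finitely many nonzero components is thus never the decomposition of a signal. A controller that keeps finitely many terms of (1) can still be implemented, but the truncated harmonic model does not describe its closed loop. This raises the question studied here: *how many phasors must such a controller keep in order to stabilize the plant, and which ones?*

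Truncation has been analyzed for harmonic Lyapunov and Riccati equations [4] and for Toeplitz block LMIs [5]. Those works approximate a periodic gain, which is then applied to the whole state $x(t)$. Our question concerns the information available to the controller. When only the correction term is kept, the law is Pyragas' delayed feedback [6]. Its use for equilibria is studied in [7], [8], and its parity and resonance obstructions in [9]. The closest quantitative results are the critical delays found by Balogh, Boussaada, Insperger and Niculescu [10] for real-rooted plants with one lumped delay. We know of no earlier bound relating the number of phasors to the instability of the plant.

We use the classical Hermite–Biehler and Pontryagin method [11], together with the familiar description of such functions by positive discrete measures [12]. The particular feature of our problem is that the feedback cannot alter the characteristic function at a discarded harmonic. All but finitely many masses are therefore prescribed, and stabilization becomes an extremal problem for rational functions on the integers.

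Section II states the problem and gives two lemmas. Section III proves the square-root law for all controllable single-input plants. Section IV characterizes the stabilizing sets of harmonics for antistable plants. Section V deduces the exact thresholds and sharp asymptotics for the lowest harmonics, and Section VI illustrates them. The Appendix collects the known results that we use.

**Notation:** $j^2=-1$, and primes denote derivatives. For a polynomial $f$, $f^*$ has the conjugate coefficients and $|f|^2=ff^*$. A function has parity $i$ if $f(-\xi)=(-1)^if(\xi)$. For $\Lambda\subset\mathbb Z$ we write $\Lambda^c=\mathbb Z\setminus\Lambda$, and $\Lambda_N=\{-N,\dots,N\}$. A matrix is antistable if all its eigenvalues have positive real parts. Sums and integrals over unbounded symmetric sets are symmetric limits. For an integer $M$, $\mathcal C_M$ is the circle $|\xi|=M+\frac12$. On these circles $\cot\pi\xi$ is uniformly bounded.

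## II. Preliminaries on feedback from finitely many phasors

Consider a controllable plant

$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^n.\tag{2}$$

For $T>0$ and $\omega=2\pi/T$, the phasors of the state are

$$X_k(t)=\frac1T\int_{t-T}^tx(v)e^{-j\omega kv}\,dv.$$

Let $\Lambda=-\Lambda$ be a finite set of integers. We give a gain to each retained term of (1):

$$u(t)=-\sum_{k\in\Lambda}K_kX_k(t)e^{j\omega kt}-\frac T2K_c\dot X_0(t).\tag{3}$$

Here $K_{-k}=\overline{K_k}\in\mathbb C^{1\times n}$, $K_c\in\mathbb R^{1\times n}$ and $T\dot X_0(t)=x(t)-x(t-T)$. This law is time-invariant. Gains coupling different harmonics would make it periodic and are not considered.

**Definition 1.** The set $\Lambda$ is *stabilizing* if some gains make (2)–(3) exponentially stable. The least cardinality of a stabilizing set is $m^\star(T)$. The least $N$ such that $\Lambda_N$ is stabilizing is $N^\star(T)$.

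Unless stated otherwise, the proofs use the time unit in which $T=2\pi$. This replaces $A$ by $\tau A$, where $\tau=T/2\pi$. Let $\chi$ be the characteristic polynomial of the rescaled matrix and $\kappa$ its trace. Put

$$m=|\Lambda|,\qquad d=m+n,\qquad q(\xi)=\prod_{k\in\Lambda}(\xi-k),\qquad p(\xi)=j^{-n}\chi(j\xi)=U(\xi)+jV(\xi).$$

The real polynomials $U=\xi^n+\cdots$ and $V=\kappa\xi^{n-1}+\cdots$ have parities $n$ and $n-1$. We work with entire functions $E=E_1+jE_2$ of the form

$$E_1=U\cos\pi\xi+\frac{P_1}{q}\sin\pi\xi,\qquad E_2=V\cos\pi\xi+\frac{P_2}{q}\sin\pi\xi,\tag{4}$$

where $P_1,P_2$ are real polynomials, $\deg P_1<d$, and $P_2$ is monic of degree $d$. We call $E$ *admissible* if $E_1$ and $E_2$ have parities $n$ and $n-1$. We call it *stable* if it has no zero in $\operatorname{Im}\xi\le0$.

**Proposition 1.** *The set $\Lambda$ is stabilizing if and only if some admissible function is stable.*

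*Proof.* The characteristic function of (2)–(3) is $F(s)=\chi(s)+(1-e^{-2\pi s})R(s)$, with

$$R(s)=\Big(\frac{K_c}2+\sum_{k\in\Lambda}\frac{K_k}{2\pi(s-jk)}\Big)\operatorname{adj}(sI-A)B.$$

By controllability, $K\operatorname{adj}(sI-A)B$ ranges over all polynomials of degree less than $n$. Hence $R$ ranges over the real rational functions that are $O(s^{n-1})$ at infinity and whose poles are simple and lie in $j\Lambda$.

The function $E(\xi)=j^{-n}e^{j\pi\xi}F(j\xi)$ has the form (4), with

$$(P_1+jP_2)/q=j\big(p+2j^{-n}R(j\xi)\big).\tag{5}$$

The parity conditions say exactly that $R$ is real. Since $\operatorname{Re}(j\xi)=-\operatorname{Im}\xi$, Property 1 of the Appendix concludes the proof. ∎

The next lemma is the version of the Hermite–Biehler theorem that we need. It uses only the degrees and leading coefficients in (4), and no parity.

**Lemma 1.** *For large $M$, $E_2$ has exactly $2M+n+1$ zeros inside $\mathcal C_M$. The function $E$ is stable if and only if all zeros of $E_2$ are real and $E_1E_2'>0$ at each of them.*

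*Proof.* On $\mathcal C_M$ we have $E_2=\xi^n\sin\pi\xi\,(1+O(1/M))$, and Rouché's theorem gives the count. In the closed lower half-plane,

$$E=\xi^ne^{j\pi\xi}\big(1+O(1/\xi)\big).\tag{6}$$

Under either side of the equivalence, $E$ has no real zero, so it has a continuous argument $\vartheta$ on $\mathbb R$. Let $Z_M$ be the number of its zeros inside $\mathcal C_M$ and below the real axis. By (6) and the argument principle, $\vartheta$ increases by $(2M+n+1-2Z_M)\pi+o(1)$ over $[-M-\frac12,M+\frac12]$. Its end values approach $\frac\pi2+\pi\mathbb Z$. The real zeros of $E_2$ are the points where $\vartheta\in\pi\mathbb Z$, and there $\vartheta'=E_2'/E_1$.

If $E$ is stable, $\vartheta$ passes through $2M+n+1$ multiples of $\pi$. This accounts for all zeros of $E_2$. They are therefore real and simple, and every crossing is upward. Conversely, $2M+n+1$ upward crossings and no other force $Z_M=0$. ∎

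**Definition 2.** A *node polynomial* is a real monic polynomial $S$, even or odd, whose zeros are real, simple and outside $\Lambda^c$. With it we associate

$$G=\frac Sq\sin\pi\xi,\qquad \Xi=\Lambda^c\cup S^{-1}(0).$$

The function $G$ is entire and has parity $\deg S-m+1$. Its zeros are the points of $\Xi$, and they are simple.

**Remark 1.** A small displacement of real zeros lying outside $\Lambda^c$ multiplies the values of a monic polynomial on $\Lambda^c$ by factors uniformly close to one. We use this to split multiple zeros, symmetrically when needed.

**Lemma 2.** *Let $S$ be a node polynomial, and let $f$ be a real polynomial such that $r=qf/S$ has a finite limit $r_\infty$ at infinity. The functions $f\cos\pi\xi+(P/q)\sin\pi\xi$, with $P$ real and $\deg P<\deg S$, are exactly the functions*

$$\frac{G(\xi)}\pi\sum_{t\in\Xi}\frac{c_t}{\xi-t},$$

*where $c_k=r(k)$ on $\Lambda^c$ and the other $c_t$ are arbitrary real numbers. If $r=r_\infty+O(\xi^{-2})$, the coefficient of $\xi^{\deg S-1}$ in $P$ equals*

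$$\frac1\pi\lim_{M\to\infty}\Big(\sum_{|t|\le M}c_t-(2M+1)r_\infty\Big).\tag{7}$$

*Proof.* After division by $G$, the function becomes $r\cot\pi\xi+P/S$. Its poles are simple and lie in $\Xi$. The residue at $k\in\Lambda^c$ is $r(k)/\pi$, and $P$ assigns the other residues freely. Subtracting $r_\infty\cot\pi\xi$ leaves a function that is $O(1/M)$ on $\mathcal C_M$, hence equal to the sum of its principal parts. Its integral over $\mathcal C_M$ gives (7). ∎

## III. A square-root law for the number of phasors

We begin with the polynomial whose zeros will select the harmonics.

**Lemma 3.** *For every odd $L\ge1$, there is a monic polynomial $Q$ of degree $2L-2$ whose zeros are distinct nonzero integers, which is nonnegative on $\mathbb Z\setminus\{0\}$, and which satisfies*

$$\sum_{k\ne0}\frac{Q(k)}{k^{2L}}\le\frac{2\pi^2}{(L+1)(L+2)}.\tag{8}$$

*Proof.* Let $y(t)=\sum(2l+1)\mathsf P_l(2t-1)$, where the sum is over odd $l\le L$ and $\mathsf P_l$ is the Legendre polynomial. Then

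$$\|y\|_{L^2[0,1]}^2=y(1)=-y(0)=\tfrac12(L+1)(L+2).$$

By repeated integration by parts, the Fourier coefficient of $y$ of index $k\neq0$ is $\frac{y(0)-y(1)}{2\pi j}f(k)/k^L$, with $f$ monic of degree $L-1$. Bessel's inequality shows that $|f|^2$ satisfies (8).

Now minimize the left side of (8) over the real monic polynomials of degree $2L-2$ that are nonnegative on $\mathbb Z\setminus\{0\}$. The minimizers form a nonempty compact convex set. Let $Q$ be an extreme point of it, and let $D$ be the monic polynomial with a simple zero at each nonzero integer zero of $Q$.

If $\deg D<2L-2$, then $D/Q$ is bounded on the remaining nonzero integers, so $Q\pm\varepsilon D$ are both feasible for small $\varepsilon$. The objective is affine, so both are minimizers. This contradicts extremality. Hence $Q=D$. ∎

**Theorem 1 (Square-root law).** *For every controllable single-input plant (2) and every $T>0$, with $\theta=T\max(\operatorname{tr}A,0)$,*

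$$\frac1\pi\sqrt{2\theta}-n\ \le\ m^\star(T)\ \le\ \sqrt{8\theta}+n+4.$$

*Proof of the lower bound.* We may assume $\kappa>0$, so that $\theta=2\pi\kappa$. Let $E$ be stable. We may also assume that $V$ has no integer zero. This is automatic for $n=1$. For $n\ge2$, replace $V$ by $V+\varepsilon$, which does not change $\kappa$. Stability is preserved for small $\varepsilon$, since $\cos\pi\xi/E$ is bounded in the lower half-plane by (6). Parity plays no role in this part.

*Step 1: counting zeros.* For large $M$, $E_2$ changes sign on $(M-\frac12,M)$ and on $(-M,-M+\frac12)$, because $\kappa>0$. By Lemma 1, this accounts for the two zeros between $\mathcal C_{M-1}$ and $\mathcal C_M$. So $E_2$ has exactly $2M+n+1$ zeros in $(-M,M)$.

Call *gaps* the open intervals between consecutive points of $\Lambda^c$. There are $2M-m$ of them in $(-M,M)$. Factor the monic polynomial $v=qV/\kappa$, of degree $d-1$, as $v=v_0|f|^2$. Here $v_0$ and $f$ are monic, and $v_0$ collects the real zeros.

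On $\Lambda^c$ we have $E_2(k)=(-1)^kV(k)$. Thus $v_0(k)E_2(k)$ has the sign of $(-1)^kq(k)$, which alternates along $\Lambda^c$. It follows that $v_0E_2$ has an odd number of zeros in every gap, counted with multiplicity. Discard one zero in each gap, and let $S$ be the monic polynomial formed with the others. It has an even number of zeros in each gap, and

$$\deg S=\deg v_0+(2M+n+1)-(2M-m)=\deg v_0+d+1.$$

*Step 2: a sum rule.* Put $r=vv_0/S$, so that $r\sim\xi^{-2}$ at infinity. The function

$$\frac{v_0E_2}{S}\cdot\frac{q}{\sin\pi\xi}=\kappa r\cot\pi\xi+\frac{v_0P_2}{S}$$

has poles only on $\Lambda^c$, and equals $1/\xi+O(M^{-2})$ on $\mathcal C_M$. The residue theorem gives

$$\sum_{k\in\Lambda^c}r(k)=\frac\pi\kappa.\tag{9}$$

*Step 3: reduction to an exponential sum.* Pair the zeros of $S$ within each gap, and let $\tilde S$ be the monic polynomial whose zeros are the midpoints of the pairs. Then $0<S(k)\le\tilde S(k)^2$ on $\Lambda^c$. Hence $r(k)\ge|\rho(k)|^2$ there, where

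$$\rho=v_0f/\tilde S,\qquad \deg\tilde S=\deg(v_0f)+1\le d.$$

We claim that $\sum_{\Lambda^c}|\rho(k)|^2\ge4/d^2$. By Remark 1, it suffices to prove this when the zeros $\mu_i$ of $\tilde S$ are distinct and not integers. Then $\rho$ vanishes on $\Lambda$, since $q$ divides $v_0$. Moreover $\rho=\sum a_i/(\xi-\mu_i)$ with $\sum a_i=1$. The function

$$y(t)=\sum_i\frac{2\pi j\,a_i}{1-e^{2\pi j\mu_i}}\,e^{2\pi j\mu_it}$$

has Fourier coefficients $\rho(k)$ on $[0,1]$, and $y(0)-y(1)=2\pi j$. Property 2 gives $2\pi\le\pi d\,\|y\|_{L^2[0,1]}$, and Parseval's identity proves the claim.

Together with (9), this gives $\theta\le\pi^2d^2/2$, which is the lower bound.

*Proof of the upper bound.* If $V\not\equiv0$, let $V_0$ be the monic polynomial formed with the real zeros of $V$, multiplied by the power of $\xi$ that brings its degree to $n-1$. This power is even. On $\mathbb R\setminus\{0\}$, the quotient $V/V_0$ therefore has the sign of the leading coefficient of $V$. It tends to $\kappa$ at infinity. We distinguish three cases.

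*Case 1: the leading coefficient of $V$ is positive.* Then $\theta=2\pi\kappa\ge0$. Let $L$ be the least odd positive integer with $L+1\ge\sqrt{\theta/2}$. Take $Q$ from Lemma 3 and put $r_1=Q/\xi^{2L}$. Let $\Lambda^0$ consist of $0$, $\pm1$ and the integer zeros of $V$, and let $q_0=\prod_{k\in\Lambda^0}(\xi-k)$.

For a large integer $\Omega$, define $\Lambda$ and $S$ by

$$q=q_0\,(\xi^2-\Omega^2)\,Q(\xi-\Omega)\,Q(-\xi-\Omega),\qquad S=\frac{q_0V_0}{\xi^2-1}\,(\xi^2-\Omega^2)^{2L+1}.$$

Then $m\le4L+n\le\sqrt{8\theta}+n+4$ and $\deg S=d+1$. The function

$$r=\frac{qV}S=r_1(\xi-\Omega)\,\psi(\xi),\qquad \psi(\xi)=(\xi^2-1)\frac{V(\xi)}{V_0(\xi)}\,r_1(-\xi-\Omega),$$

is even, positive on $\Lambda^c$, and $O(\xi^{-2})$.

Let $\Omega\to\infty$. Then $r(k)\to0$ for each fixed $k\notin\Lambda^0$. Moreover $\psi$ is uniformly bounded on $[2,\infty)$, and $\psi(\Omega+i)\to\kappa/4$ for each fixed $i$. Dominated convergence and (8) give

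$$\lim_{\Omega\to\infty}\sum_{k\in\Lambda^c}r(k)=\frac\kappa2\sum_{i\ne0}r_1(i)\le\frac{\pi\theta}{2(L+1)(L+2)}<\pi.$$

Turn $S$ into a node polynomial by Remark 1. Put $\nu_k=r(k)$ on $\Lambda^c$. Give positive symmetric masses $\nu_t$ to the zeros of $S$ so that the total mass is $\pi$, placing nearly all of the added mass near $\pm\Omega$. By taking $\Omega$ large, we can make the mass of any fixed bounded interval arbitrarily small.

Independently of $\Omega$, fix an odd $C^1$ function $\phi$ on $\mathbb R$ that equals $U/V$ on $\mathbb Z\setminus\Lambda^0$ and near infinity. Its derivative is bounded below on $\mathbb R$, and exceeds a positive constant near infinity. So there are $\delta,\Gamma,t_0>0$ such that $\phi[x,t]=(\phi(x)-\phi(t))/(x-t)$ is always at least $-\Gamma$, and is at least $\delta$ whenever $|t|\ge t_0$. Choose $\Omega$ and the masses so that

$$\delta\sum_{|t|\ge t_0}\nu_t>\Gamma\sum_{|t|<t_0}\nu_t.\tag{10}$$

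Now set

$$\Phi=\frac1\pi\sum_{t\in\Xi}\frac{\nu_t}{\xi-t},\qquad E_2=G\Phi,\qquad E_1=\frac G\pi\sum_{t\in\Xi}\frac{\phi(t)\nu_t}{\xi-t}.$$

Lemma 2, applied with $f=V$ and $f=U$, shows that $E$ is admissible. Indeed, $P_2$ is monic of degree $d$ by (7), and the parity of $E_1$ forces $\deg P_1<d$.

The zeros of $E_2$ are those of $\Phi$. They are real, because the masses are positive. At such a zero $x$, we have $\Phi'(x)<0$ and

$$\frac{E_1(x)}{G(x)}=\frac{E_1(x)}{G(x)}-\phi(x)\Phi(x)=-\frac1\pi\sum_t\phi[x,t]\,\nu_t<0$$

by (10). Thus $E_1E_2'>0$ at $x$, and $E$ is stable by Lemma 1.

*Case 2: the leading coefficient of $V$ is negative.* Let $\Lambda$ consist of $0$ and the integer zeros of $V$, so that $m\le n$. Perturb $qV_0$ into a node polynomial $S$, of degree $d-1$. Then $c_k=q(k)V(k)/S(k)<0$ on $\Lambda^c$. Put $c_t=-1$ at the zeros of $S$, and

$$\Phi=\xi+\frac1\pi\sum_{t\in\Xi}\frac{c_t}{\xi-t},\qquad E_2=G\Phi,\qquad E_1=U\cos\pi\xi+\Gamma G.$$

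By Lemma 2, $E$ is admissible for every real $\Gamma$. The zeros $x$ of $E_2$ are real and satisfy $\Phi'(x)>0$. For large $|x|$, the equation $E_2(x)=0$ gives

$$\frac{U(x)\cos\pi x}{G(x)}=-\frac{U(x)P_2(x)}{V(x)S(x)}>0.$$

Only finitely many zeros remain. For large $\Gamma$ we therefore have $E_1/G>0$ at all zeros of $E_2$, and $E$ is stable.

*Case 3: $V\equiv0$.* Let $\Lambda$ consist of $0$ and the integer zeros of $U$, so that $m\le n+1$. Obtain $U_0$ from $U$ by moving its nonreal zeros to the origin, and perturb $qU_0$ into a node polynomial $S$. Then $c_k=q(k)U(k)/S(k)>0$ on $\Lambda^c$. Put $c_t=1$ at the zeros of $S$, and

$$E_2=G,\qquad E_1=\frac G\pi\sum_{t\in\Xi}\frac{c_t}{\xi-t}.$$

This function is admissible by Lemma 2. It is stable because $E_1E_2'=c_tG'(t)^2/\pi>0$ at each $t\in\Xi$. ∎

Data-rate theorems involve the unstable eigenvalues only [13]. Theorem 1 involves the whole trace, as vibrational control does [14], so stable modes offset unstable ones. A designer can create such a mode.

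**Corollary 1.** *Drive (2) through the lag $\dot u=-\lambda u+u_1$ with $\lambda\ge\operatorname{tr}A$, and let $u_1$ be a law (3) in the phasors of $(x,u)$. For every $T$, some set of at most $n+5$ harmonics is stabilizing.*

*Proof.* The extended plant is controllable, has order $n+1$, and has nonpositive trace. ∎

## IV. A necessary and sufficient condition for antistable plants

We now prescribe the set of harmonics.

**Theorem 2 (Quadrature condition).** *Let $A$ be antistable. The set $\Lambda$ is stabilizing if and only if there are a node polynomial $S$ of degree $m+2n$ and positive weights $w_t=w_{-t}$, $t\in\Xi$, such that $w_k=q(k)/S(k)$ on $\Lambda^c$ and*

$$\sum_{t\in\Xi}w_t\,t^{2i}=\int_{\mathbb R}\frac{t^{2i}}{|p(t)|^2}\,dt,\qquad 0\le i<n.\tag{11}$$

*Proof.* We first prove necessity. The zeros of $p^*$ lie in the open upper half-plane, so $E$ and $p^*E$ are stable together. For an admissible $E$,

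$$p^*E=W+jG,\qquad W=|p|^2\cos\pi\xi+\frac Pq\sin\pi\xi,\qquad G=\frac Sq\sin\pi\xi,\tag{12}$$

where $P=UP_1+VP_2$ and $S=UP_2-VP_1$. This has the form (4), with $2n$, $|p|^2$, $0$ in place of $n$, $U$, $V$. By Lemmas 1 and 2, it is stable if and only if $S$ is a node polynomial and

$$\frac WG=\frac1\pi\sum_{t\in\Xi}\frac{|p(t)|^2w_t}{\xi-t}\tag{13}$$

with all $w_t>0$. Here $w_k=q(k)/S(k)$ on $\Lambda^c$, and the weights are symmetric because $W/G$ is odd.

Let $\Delta=\sum w_t\delta_t-dt/|p(t)|^2$. For $\operatorname{Im}\xi>0$ we have $\int dt/(\xi-t)=-j\pi$, so

$$\frac WG+j=\frac1\pi\int\frac{|p(t)|^2}{\xi-t}\,d\Delta(t).$$

Hence $W+jG$ vanishes at the zeros of $p^*$, with multiplicities, if and only if $\Delta$ annihilates $pf$ for every polynomial $f$ of degree less than $n$. The measure $\Delta$ is real, and $p$ and $p^*$ are coprime. So this holds if and only if $\Delta$ annihilates all polynomials of degree less than $2n$. By symmetry, that is (11).

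For sufficiency, define $W$ by (13). By Lemmas 2 and 1, $W+jG$ has the form given in (12) and is stable. By (11), it vanishes at the zeros of $p^*$. Thus $p^*$ divides $P+jS$, and $E=(W+jG)/p^*$ is admissible and stable. ∎

## V. Truncation to the lowest harmonics

In this section $A$ is antistable and $\Lambda=\Lambda_N$. The polynomial of Theorem 2 is $S=\xi\prod_{i=1}^{N+n}(\xi^2-\mu_i^2)$, with positive *nodes* $\mu_i$. For $|k|>N$,

$$w_k=\frac{h(k)}{k^{2n}},\qquad h(k)=g(k)\prod_{i=1}^{N+n}\Big(1-\frac{\mu_i^2}{k^2}\Big)^{-1},\qquad g(k)=\prod_{i=1}^N\Big(1-\frac{i^2}{k^2}\Big).$$

These weights are positive if and only if each interval $(J,J+1)$, for integers $J>N$, contains an even number of nodes. With $b_N=\sum_{i\le N}i^2\sim N^3/3$, we have

$$e^{-b_N/(k^2-N^2)}\le g(k)\le e^{-b_N/k^2},\qquad k>N.\tag{14}$$

### A. Exact thresholds for first-order plants

**Theorem 3.** *Consider $\dot x=ax+u$ with $a>0$. The set $\Lambda_N$ is stabilizing if and only if*

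$$aT<\beta_N:=\pi^2\Big(\sum_{k>N}\frac{g(k)}{k^2}\Big)^{-1}.$$

*It is stabilizing with $K_c=0$ if and only if*

$$aT<\alpha_N:=4N+2+4\sum_{k>N}\big(1-g(k)\big).$$

*As $N\to\infty$, $\alpha_N\sim4\sqrt{\pi/3}\,N^{3/2}$ and $\beta_N/\alpha_N\to\pi/2$.*

*Proof.* Here $aT=2\pi\kappa$, and (11) reads $\sum w_t=\pi/\kappa$. The weights at the zeros of $S$ are free. So $\Lambda_N$ is stabilizing if and only if some nodes give $h>0$ and

$$\sum_{|k|>N}h(k)/k^2<\pi/\kappa.\tag{15}$$

*The threshold $\beta_N$.* Sufficiency follows by taking all nodes close to zero. For necessity, we show that $\sum_{k>N}(h-g)/k^2\ge0$. If all nodes are smaller than $N+1$, then $h\ge g$. Otherwise $N\ge1$, and the two largest nodes lie in some $(J,J+1)$ with $J>N$. Then

$$h(k)\ge g(k)\,\frac{k^4}{(k^2-J^2)^2},\qquad k>J.\tag{16}$$

Since $g$ is increasing on $k>N$ and $k/(k+J)>\frac12$ for $k>J$,

$$\sum_{k>N}\frac{h-g}{k^2}\ge g(J)\Big(\sum_{k>J}\frac{k^2}{(k^2-J^2)^2}-\sum_{k>N}\frac1{k^2}\Big)\ge g(J)\Big(\frac{\pi^2}{24}-\sum_{k>N}\frac1{k^2}\Big).$$

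This is positive for $N\ge2$.

For $N=1$ there are only two nodes, and each satisfies $(\mu^2-J^2)((J+1)^2-\mu^2)\le(J+\frac12)^2$. Since $J\geq2$,

$$w_Jw_{J+1}\ge\frac{(J^2-1)((J+1)^2-1)}{(J+\frac12)^4}>\frac14.$$

Thus $w_J+w_{J+1}>1>\sum_{k>1}g(k)/k^2$, as required.

*Necessity for $\alpha_N$.* By (5), $K_c=0$ exactly when the coefficient of $\xi^d$ in $P=\xi P_1+\kappa P_2$ vanishes. Put $h=0$ on $\Lambda_N$. By (7) and (13), this condition is

$$D(\mu):=\sum_{k\in\mathbb Z}\big(1-h(k)\big)=\pi\kappa+2\sum_i\mu_i^2w_{\mu_i}.\tag{17}$$

Since $D(0)=\alpha_N/2$, it suffices to show $D(\mu)\le D(0)$. This is clear if all nodes are smaller than $N+1$. Otherwise (16) gives

$$\sum_{k>N}(h-g)\ge g(J)\Big(\sum_{k>J}\frac{2J^2}{k^2}-J\Big)\ge g(J)\Big(\frac{2J^2}{J+1}-J\Big)\ge0.$$

*Sufficiency for $\alpha_N$.* Assume $\pi\kappa<D(0)$, and allow zero or equal nodes for the moment. Move them along $(0,\eta,2\eta,\dots,N\eta)$ for $0\le\eta\le1$, and then along $(\eta,1,2,\dots,N)$ for $0\le\eta<N+1$. The function $D$ goes continuously from $D(0)$ to $-\infty$. Stop at a point where $D=\pi\kappa$.

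At this point, $k^2/h(k)-k^2$ is nonincreasing for $k>N$. Indeed, on the first part of the path,

$$\frac1{h(k)}=\prod_{i=1}^N\Big(1+\frac{(1-\eta^2)i^2}{k^2-i^2}\Big)$$

is a power series in $k^{-2}$ with nonnegative coefficients. On the second part, $k^2/h(k)-k^2=-\eta^2$.

Let $h_\kappa=k^2/(k^2+\kappa^2)$. The partial fraction expansion of $\coth$ gives

$$\sum_{k\in\mathbb Z}(1-h_\kappa)=\pi\kappa+\varepsilon,\qquad \varepsilon=\frac{2\pi\kappa}{e^{2\pi\kappa}-1}<\frac1{1+\kappa^2}.$$

Hence $\sum_{k\ne0}(h-h_\kappa)=\varepsilon$. By the monotonicity just proved, there is $k_0\ge1$ such that $h\le h_\kappa$ for $|k|<k_0$ and $h\ge h_\kappa$ for $|k|\ge k_0$. Therefore

$$\sum_{k\ne0}\frac h{k^2}\le\frac{\varepsilon}{k_0^2}+\sum_{k\ne0}\frac{h_\kappa}{k^2}\le\varepsilon+\frac{\pi\kappa+\varepsilon-1}{\kappa^2}<\frac\pi\kappa,$$

so (15) holds.

Decrease the largest node slightly, and then perturb the nodes so that they are positive and distinct. This makes $D-\pi\kappa$ positive and as small as we wish, while the mass left over by (15) stays bounded away from zero. We can then distribute that mass over $0$ and the $\pm\mu_i$, with positive weights, so that (17) holds.

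*Asymptotics.* Put $k=\sqrt{b_N}\,y$. By (14), the bound $1-g\le\min(1,b_N/k^2)$ and dominated convergence,

$$\sum_{k>N}\frac g{k^2}\sim\frac1{\sqrt{b_N}}\int_0^\infty\frac{e^{-1/y^2}}{y^2}\,dy=\frac12\sqrt{\frac\pi{b_N}},$$

$$\sum_{k>N}(1-g)\sim\sqrt{b_N}\int_0^\infty(1-e^{-1/y^2})\,dy=\sqrt{\pi b_N}.$$

These give both asymptotic statements. ∎

### B. Sharp asymptotics for higher-order plants

In this subsection $A$ is fixed and $\tau=T/2\pi\to\infty$. The polynomials $p$ and $U$ now refer to the original matrix $A$. Let $\zeta$ be the largest zero of $U$, and put

$$I_i=\int_{\mathbb R}\frac{t^{2i}}{|p(t)|^2}\,dt,\qquad 0\le i<n.$$

**Theorem 4.** *Let $A$ be antistable of order $n\ge2$.*

1. *Suppose that $n\ge3$ and $I_{n-1}^3\ne2\pi I_{n-2}$, or that $n=2$ and $I_1^3>2\pi I_0$. Then*
$$N^\star(T)\sim\big(3\zeta^2\tau^2\log\tau\big)^{1/3}.$$
2. *Suppose that $n=2$ and $I_1^3<2\pi I_0$. Then*
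$$N^\star(T)\sim\big(3\pi\tau^2/I_1^2\big)^{1/3}.$$

*Proof.* After rescaling, (11) says that the measure $\sigma=\tau^{2n-1}\sum w_t\delta_{t/\tau}$ has the even moments $I_0,\dots,I_{n-1}$. Its mass at $y=k/\tau$, for $|k|>N$, is $\tau^{-1}h(k)y^{-2n}$. We call $I_{n-1}$ the top moment. Constants $C$ do not depend on $\tau$. We shall use the estimate

$$\sum_{k\ge1}k^{-2}e^{-b/k^2}=O(b^{-1/2}),\qquad b\to\infty.\tag{18}$$

*Sufficiency in 1.* Fix $\zeta<z_1<z_2<z_3$, and take the least $N$ with $b_N\ge z_3^2\tau^2\log\tau$. Property 3(b) provides finitely many points $y_l\in(0,z_1)$. For each $l$, place two nodes at $\lfloor\tau y_l\rfloor+\frac13$ and $\lfloor\tau y_l\rfloor+\frac23$. Place the other nodes in $(0,1)$. Their total factor in $h(k)$ is bounded for $k>N$.

Let $d_k\ge\frac13$ be the distance from $k$ to the nearest paired node. For $N<k\le z_2\tau$ we have $h(k)\le Cg(k)\tau^2/d_k^2$. By (14), we also have $g(k)y^{-2n}\le C\tau^{-z_3^2/z_2^2}$ in this range. These integers thus carry a total mass $O(\tau^{1-z_3^2/z_2^2})$.

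For $k>z_2\tau$ we have $h\le Cg$. By (14) and (18), these integers contribute $O(\tau/\sqrt{b_N})$ to each of the $n$ moments.

All prescribed contributions therefore tend to zero. Give very small weights to the zeros of $S$ other than $\pm(\lfloor\tau y_l\rfloor+\frac13)$. Property 3(b) then supplies positive weights at the latter points that satisfy (11). Letting $z_3\downarrow\zeta$ proves the upper estimate.

*Sufficiency in 2.* Put $\gamma_0=\pi/I_1^2$, and take $b_N\sim\gamma_1\tau^2$ with $\gamma_1>\gamma_0$. Use the nodes $\eta/3,\eta/2,\eta,2\eta,\dots,N\eta$, where $0<\eta<1$. Then $h(k)\le2e^{-(1-\eta^2)b_N/k^2}$, and $h(k)\to e^{-\gamma/y^2}$ as $k/\tau\to y>0$, with $\gamma=(1-\eta^2)\gamma_1$. The prescribed parts of the top and zeroth moments tend respectively to

$$\int_{\mathbb R}y^{-2}e^{-\gamma/y^2}dy=\sqrt{\pi/\gamma},\qquad \int_{\mathbb R}y^{-4}e^{-\gamma/y^2}dy=\frac{(\pi/\gamma)^{3/2}}{2\pi}.\tag{19}$$

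The convergence is locally uniform in $\eta$. By the intermediate value theorem, we can choose $\eta=\eta(\tau)$ so that $\gamma\to\gamma_0$ and the deficit in the top moment is positive and as small as we wish. The deficit in the zeroth moment tends to $I_0-I_1^3/2\pi>0$. Positive weights at the zeros of $S$ can then supply both deficits. Let $\gamma_1\downarrow\gamma_0$.

*Necessity.* Take a sequence $\tau\to\infty$ and stabilizing sets $\Lambda_N$ with $b_N\le z^2\tau^2\log\tau$, for some fixed $z<\zeta$. Then $b_NN^2=o(\tau^{3.6})$, so (14) gives

$$\log g(k)=-b_N/k^2+o(1)\quad\text{uniformly for }k\ge\tau^{0.9}.\tag{20}$$

The top moment gives

$$\sum_{k>N}h(k)/k^2\le C/\tau.\tag{21}$$

Let $\mu$ be the largest node. Passing to a subsequence, assume that $\mu/\tau\to\ell\in[0,\infty]$.

*We first exclude $\ell>0$.* In that case the two largest nodes lie in one interval $(J-1,J)$. Let $\tilde h$ be $h$ without their two factors. Each of these factors is at least $J/2$ at $k=J$. Hence (21) gives

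$$g(J)\le\tilde h(J)\le4h(J)/J^2\le C/\tau.$$

By (20), $b_N/J^2\ge\log\tau-C$, and so $\ell\le z$.

The function $k^2\log(\tilde h/g)$ is a power series in $k^{-2}$ with nonnegative coefficients, so it is nonincreasing for $k\ge J$. With (14) and (20), this gives

$$k^2\log\tilde h(k)\le J^2\big(\log\tilde h(J)+o(1)\big)\le-\tfrac12J^2\log\tau,\qquad k\ge J.$$

Fix $z<z_1<\zeta$. For $k>z_1\tau$ we have $h\le C\tilde h$. By (18), the region $|y|>z_1$ contributes $O(\tau/(J\sqrt{\log\tau}))=o(1)$ to each moment. A weak limit of the restrictions of $\sigma$ to $[-z_1,z_1]$ then has the moments $I_i$. This contradicts Property 3(a).

*Hence $\ell=0$.* Put $k_1=\lceil\max(2\mu,\tau^{0.9})\rceil=o(\tau)$. By (21), some integer $J\in[k_1,2k_1]$ satisfies $h(J)\le Ck_1/\tau\le e^{-1}$. Define $\gamma_\tau$ by $\gamma_\tau\tau^2=b_N-\sum\mu_i^2$. Uniformly for $k\ge J$,

$$\log h(k)=-\frac{\gamma_\tau\tau^2}{k^2}+\epsilon(k)+o(1),\qquad \epsilon(k)=\sum_i\sum_{l\ge2}\frac{\mu_i^{2l}}{l\,k^{2l}}.$$

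At $k=J$, this yields $0\le\epsilon(J)\le\gamma_\tau\tau^2/J^2$. Since $k^4\epsilon(k)$ is nonincreasing, $\epsilon(k)\le\gamma_\tau\tau^2J^2/k^4$. For each fixed $\delta>0$ we obtain, uniformly in $y=k/\tau\ge\delta$,

$$\log h(k)=-(1+o(1))\,\gamma_\tau/y^2+o(1).$$

Along a subsequence, $\gamma_\tau\to\gamma\in[0,\infty]$. The contribution of $|y|>\delta$ to $I_i$ tends to $\int_{|y|>\delta}y^{2i-2n}e^{-\gamma/y^2}dy$. The contribution of $|y|\le\delta$ lies in $[0,\delta^{2i}I_0]$. Letting $\delta\to0$ and using (19), we find

$$I_{n-1}=\sqrt{\pi/\gamma},\qquad 2\pi I_{n-2}\ge I_{n-1}^3,$$

with equality in the second relation when $n\ge3$.

Under the assumptions of 1, this is a contradiction. So $\liminf b_{N^\star}/(\tau^2\log\tau)\ge\zeta^2$. Under those of 2, the argument applies to $N=N^\star$ by the sufficiency part. Since $b_N\ge\gamma_\tau\tau^2$, it gives $\liminf b_{N^\star}/\tau^2\ge\pi/I_1^2$. ∎

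**Remark 2.** Each $I_i/\pi$ is obtained from a Lyapunov equation, and is rational when the characteristic polynomial has rational coefficients. Since $\pi$ is irrational, the assumption for $n\ge3$ holds on an open dense set of antistable plants.

For $n=2$, we have $I_1=\pi/\operatorname{tr}A$, $I_0=I_1/\det A$ and $\zeta^2=\det A$. The logarithm is thus present when $\pi\det A>2(\operatorname{tr}A)^2$, and absent under the opposite strict inequality.

## VI. Application to a first-order plant

For $\dot x=ax+u$, the series of Theorem 3 reduce to sums of even negative powers of the integers. For example, $\alpha_1=2+2\pi^2/3$ and $\beta_1=90/(15-\pi^2)$. The first thresholds on $aT$ are as follows.

| $N$ | Phasors | $\alpha_N$ (no correction term) | $\beta_N$ (with correction term) |
|---|---|---|---|
| 0 | 1 | 2 | 6 |
| 1 | 3 | 8.58 | 17.54 |
| 2 | 5 | 17.58 | 32.61 |
| 3 | 7 | 28.48 | 50.50 |

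The correction term of (1) triples the stabilizable range when $N=0$. It still multiplies this range by $\pi/2$ in the limit.

Consecutive harmonics are already suboptimal with thirteen phasors. Replace $\pm5$ by $\pm7$ in $\Lambda_6$, and put $g_0(k)=\prod_{i\in\{1,2,3,4,6\}}(1-i^2/k^2)$. The product $g_0(k)(1-49/k^2)$ is positive at every discarded harmonic. By Theorem 2, with nodes close to zero, the new set is stabilizing whenever

$$aT<\pi^2\Big(\sum_{k\ge1}\frac{g_0(k)(1-49/k^2)}{k^2}\Big)^{-1}.$$

This series equals the one defining $\beta_6$ minus $24\sum_{k\geq 1} g_0(k)/k^4$. The only negative term of the last sum, at $k=5$, exceeds $-1.4\cdot10^{-4}$. The terms $k=7,8,9$ add up to more than $1.7\cdot10^{-4}$. The new set therefore stabilizes a strictly larger range of plants.

## VII. Conclusion

For a fixed controllable single-input plant and the laws (3), the number of phasors needed for stabilization stays bounded as $T\to\infty$ if and only if $\operatorname{tr}A\le0$. Otherwise it is of order $\sqrt{T\operatorname{tr}A}$. For the antistable plants covered by Theorems 3 and 4, restriction to the lowest harmonics raises this order to $T^{2/3}$ or $(T^2\log T)^{1/3}$.

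Several questions remain open. The two constants in Theorem 1 differ by a factor $2\pi$, and the equality cases of Theorem 4 are not treated. Our constructions place no bound on the gains and guarantee no robustness margin. Multi-input plants and gains that couple different harmonics are also outside the present analysis.

## Appendix

**Property 1** [15]. *A linear autonomous retarded functional differential equation with bounded delay is exponentially stable if and only if its characteristic function has no zero in $\operatorname{Re}s\ge0$.*

**Property 2** [16, Theorem 2.3]. *If $y(t)=\sum_{i=1}^da_ie^{j\lambda_it}$ with $a_i\in\mathbb C$ and $\lambda_i\in\mathbb R$, then*

$$\max_{[0,1]}|y|\le\frac{\pi d}2\,\|y\|_{L^2[0,1]}.$$

In [16], the constant $\pi/2$ is credited to S. Denisov, and the earlier constant $2$ to G. Kós.

The last property is a standard consequence of Gaussian quadrature [17]. We give the proof because our weight has only finitely many moments.

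**Property 3.** *In the setting of Theorem 4, the following hold.*

*(a) If $z<\zeta$, no positive measure on $[-z,z]$ has the even moments $I_0,\dots,I_{n-1}$.*

*(b) If $z>\zeta$, there are finitely many distinct $y_l\in(0,z)$ such that every vector near $(I_0,\dots,I_{n-1})$ is a combination of the vectors $(1,y_l^2,\dots,y_l^{2n-2})$ with positive coefficients. This persists under small displacements of the $y_l$.*

*Proof.* By the Hermite–Biehler theorem for polynomials, $U$ has $n$ simple real zeros. For $i\le n-2$, closing the contour in the upper half-plane gives

$$\int t^iU/|p|^2\,dt=\operatorname{Re}\int t^i/p\,dt=0.$$

Hence the zeros of $U$ carry a quadrature rule for $dt/|p|^2$ that has positive weights and is exact up to degree $2n-2$.

For (a), let $f=U/(t^2-\zeta^2)$. The even polynomial $Uf=(t^2-\zeta^2)f^2$ has integral zero. A measure as in (a) would therefore be carried by the zeros of $f$. This is impossible, because $f^2$ has a positive integral.

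For (b), suppose that the moment vector is not interior to the convex cone generated by $(1,y^2,\dots,y^{2n-2})$, $0<y<z$. Then some nonzero even polynomial of degree at most $2n-2$ is nonnegative on $[-z,z]$ and has a nonpositive integral. By the quadrature rule it has $n$ double zeros, which is impossible. The moment vector is thus interior to this cone, and hence to a finitely generated subcone. This gives (b). ∎

## References

[1] S. R. Sanders, J. M. Noworolski, X. Z. Liu and G. C. Verghese, "Generalized averaging method for power conversion circuits," *IEEE Trans. Power Electron.*, vol. 6, 1991.

[2] P. Mattavelli and F. P. Marafão, "Repetitive-based control for selective harmonic compensation in active power filters," *IEEE Trans. Ind. Electron.*, vol. 51, 2004.

[3] N. Blin, P. Riedinger, J. Daafouz, L. Grimaud and P. Feyel, "Necessary and sufficient conditions for harmonic control in continuous time," arXiv:2101.02987.

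[4] P. Riedinger and J. Daafouz, "Solving infinite-dimensional harmonic Lyapunov and Riccati equations," arXiv:2203.09774.

[5] F. Vernerey, P. Riedinger and J. Daafouz, "A TBLMI framework for harmonic robust control," arXiv:2311.05934.

[6] K. Pyragas, "Continuous control of chaos by self-controlling feedback," *Phys. Lett. A*, vol. 170, 1992.

[7] H. Kokame, K. Hirata, K. Konishi and T. Mori, "Difference feedback can stabilize uncertain steady states," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[8] P. Hövel and E. Schöll, "Control of unstable steady states by time-delayed feedback methods," arXiv:cond-mat/0508367.

[9] B. de Wolff and I. Schneider, "Geometric invariance of determining and resonating centers: Odd- and any-number limitations of Pyragas control," arXiv:2103.09168.

[10] T. Balogh, I. Boussaada, T. Insperger and S.-I. Niculescu, "Conditions for stabilizability of time-delay systems with real-rooted plant," *Int. J. Robust Nonlinear Control*, vol. 32, 2022.

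[11] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1964.

[12] L. de Branges, *Hilbert Spaces of Entire Functions*, Prentice-Hall, 1968.

[13] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[14] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[15] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[16] T. Erdélyi, "Inequalities for exponential sums," *Sb. Math.*, vol. 208, 2017; numbering as in arXiv:1602.02315.

[17] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.
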